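# A short proof for total weighted tardiness with release dates and equal-length jobs in the absence of complicating pairs

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider scheduling equal-length jobs with release dates, due dates, and non-negative weights on one machine so as to minimize total weighted tardiness. Van den Akker, Diepen, and Hoogeveen showed that the problem is polynomially solvable if no job has a later release date, an earlier due date, and a smaller weight than some other job. We give a short, self-contained proof. One exchange argument turns an optimal solution of the time-indexed LP-relaxation into an average of schedules, and an optimal schedule is then found by solving one assignment problem. Neither total unimodularity nor perturbation is needed. The proof carries over to identical parallel machines. It also covers the weighted number of late jobs and the total weighted late work, provided that release dates and due dates are equally ordered.

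**Keywords** Equal processing times · Weighted tardiness · Time-indexed formulation · Exchange argument

## 1 Introduction

Jobs $J_1,\dots,J_n$ must be processed without interruption on a machine that handles one job at a time. Every job takes $p>0$ time units. Job $J_j$ has a release date $r_j$, a due date $d_j$, and a weight $w_j\ge 0$, and all data are integers. A schedule is feasible if its completion times satisfy $C_j\ge r_j+p$ and differ pairwise by at least $p$. We seek a feasible schedule that minimizes $\sum_j w_jT_j$, where
$$T_j=\max\{0,C_j-d_j\}.$$
In the notation of Graham et al. (1979), this is $1|r_j,p_j=p|\sum w_jT_j$.

Van den Akker et al. (2010) call two jobs $J_i$ and $J_j$ a *complicating pair* if
$$r_i>r_j,\qquad d_i<d_j,\qquad w_i<w_j.$$
Their main result (their Theorem 3) is that instances without a complicating pair can be solved in polynomial time. This includes the cases of equal release dates, equal due dates, and equal weights, and the case of equally ordered release dates and due dates. Their proof has three parts. A case analysis removes the alternating patterns 1212 and 2121 from a solution of an LP-relaxation. A theorem of Verma and Dessouky (1998), based on total unimodularity, shows that extreme solutions without these patterns are integral. Finally, an integral solution is extracted by a heuristic or, when that fails, by perturbing the costs. We know of no other proof. Gafarov et al. (2020) report the complexity of the unrestricted problem as open.

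Several related problems with equal processing times are known to be polynomial. Baptiste (2000) solves the single-machine problems with objectives $\sum T_j$ and $\sum w_jC_j$ by dynamic programming. Brucker and Kravchenko (2008) round a time-indexed LP to minimize $\sum w_jC_j$ on parallel machines. Kravchenko and Werner (2009) treat all objectives $\sum f_j(C_j)$ in which each $f_j$ is non-decreasing and each difference $f_j-f_i$ is monotone. This does not cover the theorem above, since for weighted tardiness $f_j-f_i$ first falls and then rises when $d_i<d_j$ and $0<w_i<w_j$. From this line of work we borrow the idea of choosing the time slots from the cumulative load and assigning the jobs afterwards; see also Dürr and Hurand (2011).

Our proof views an LP solution with denominator $q$ as a sorted list of $nq$ slots, of which each job owns $q$. The slots of the heaviest job can be made consecutive at no extra cost. Removing them and repeating shows that every $q$th slot can be taken to form a schedule. The individual exchanges are of the kind used by van den Akker et al. (2010). The simplification comes from applying them to one job at a time: this leaves a single pattern with two cases, and it replaces the theorem of Verma and Dessouky by counting modulo $q$. Deleting the consecutive copies of the largest letter is the familiar induction for Stirling permutations (Gessel and Stanley 1978), and splitting a sorted list into residue classes is a standard device for interval constraints.

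We use two outside facts. A rational optimal solution of a feasible, bounded linear program can be found in polynomial time (Khachiyan 1979), and so can a minimum-cost perfect matching in a bipartite graph (Kuhn 1955).

Section 2 states the LP-relaxation, Sect. 3 gives the exchange argument, and Sect. 4 proves the theorem. Sections 5 and 6 treat other objectives and parallel machines, and Sect. 7 concludes.

## 2 Problem formulation

Let $f_j(t)=w_j\max\{0,t-d_j\}$ be the cost of completing $J_j$ at time $t$. Since $f_j$ is non-decreasing, some optimal schedule is left-aligned, that is, each job starts at its release date or when its predecessor completes. In such a schedule all completion times belong to
$$K=\{r_j+kp \mid 1\le j\le n,\ 1\le k\le n\},$$
and that of $J_j$ belongs to $A_j=\{t\in K\mid t\ge r_j+p\}$.

For $t\in A_j$, let $x_{j,t}\ge0$ be the fraction of $J_j$ that is completed at time $t$, and put $x_{j,t}=0$ for $t\in K\setminus A_j$. The LP-relaxation is
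$$\min\ \sum_{j=1}^n\sum_{t\in K}f_j(t)\,x_{j,t}$$
subject to
$$\sum_{t\in K}x_{j,t}=1\qquad\text{for } j=1,\dots,n,\tag{1}$$
$$\sum_{j=1}^n\ \sum_{t'\in K,\ t-p<t'\le t}x_{j,t'}\le 1\qquad\text{for } t\in K.\tag{2}$$
It has $O(n^3)$ variables. We denote its optimal value by $z_{LP}$. Every left-aligned schedule gives a solution of (1) and (2) with the same cost, so every feasible schedule costs at least $z_{LP}$.

## 3 Exchanging jobs

Suppose that $J_j$ occurs at times $a$ and $c$, and that a job $J_i$ with $i<j$ occurs at a time $b$ in between. We want to swap $J_i$ with one of the two occurrences of $J_j$.

**Definition 1** The jobs have the *exchange property* if, for all $i<j$ and all times $a,b,c$ with $r_j+p\le a\le b\le c$, at least one of the following holds:

- (L) $\ r_i\le r_j$ and $f_i(a)+f_j(b)\le f_j(a)+f_i(b)$;
- (R) $\ f_j(b)+f_i(c)\le f_i(b)+f_j(c)$.

**Lemma 1** *Suppose that there is no complicating pair. Number the jobs by non-decreasing weight, breaking ties by non-increasing due date. Then they have the exchange property.*

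*Proof* Let $i<j$, so that $w_i\le w_j$. There are two cases.

- $d_j>\max\{b,d_i\}$. The tie-breaking rule gives $w_i<w_j$. As the pair is not complicating, $r_i\le r_j$. Moreover, $f_j(a)=f_j(b)=0$ and $f_i(a)\le f_i(b)$. Hence (L) holds.
- $d_j\le\max\{b,d_i\}$. Then $\max\{b,d_j\}\le\max\{b,d_i\}$, and (R) follows from
$$f_j(c)-f_j(b)=w_j\max\{0,\,c-\max\{b,d_j\}\}\ge w_i\max\{0,\,c-\max\{b,d_i\}\}=f_i(c)-f_i(b).\qquad\square$$

**Definition 2** Let $q$ be a positive integer, and let *slots* $1,\dots,nq$ have times $t_1\le\dots\le t_{nq}$. A *$q$-fold assignment* gives each slot to one job, such that every job owns exactly $q$ slots and $J_j$ owns slot $k$ only if $t_k\ge r_j+p$. Its cost is the sum of $f_j(t_k)$ over all slots $k$, where $J_j$ is the owner of $k$. It is *balanced* if every job owns exactly one slot in each residue class modulo $q$.

**Lemma 2** *If the jobs have the exchange property, then for every $q$-fold assignment there is a balanced one on the same slots whose cost is no larger.*

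*Proof* We use induction on $n$; the case $n=1$ is trivial. Let $h$ and $l$ denote the first and the last slot of $J_n$. Among the $q$-fold assignments that cost no more than the given one, choose one that minimizes $l-h$.

Suppose that a slot $k$ with $h<k<l$ is owned by a job $J_i$ with $i<n$. We apply the exchange property with $j=n$ and $(a,b,c)=(t_h,t_k,t_l)$.

- If (L) holds, swap the owners of $h$ and $k$. Job $J_n$ does not move to an earlier time, and $J_i$ moves to $t_h\ge r_n+p\ge r_i+p$.
- If (R) holds, swap the owners of $k$ and $l$. Job $J_i$ does not move to an earlier time, and $J_n$ moves to $t_k\ge t_h\ge r_n+p$.

In either case we obtain a $q$-fold assignment of no larger cost in which the first and last slot of $J_n$ are closer together. This is a contradiction.

Thus $J_n$ owns $q$ consecutive slots, one in each residue class. Delete $J_n$ and these slots, and renumber the remaining slots in order. Each slot number stays the same or drops by $q$, so its residue does not change. Applying the induction hypothesis to $J_1,\dots,J_{n-1}$ and putting $J_n$ back gives the required assignment. □

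## 4 Converting fractional solutions

The exchanges of Sect. 3 serve only in the analysis. The algorithm itself is as follows.

ROUNDING ALGORITHM

1. Compute a rational optimal solution $x$ of the LP-relaxation.
2. Put $X(t)=\sum_{j=1}^n\sum_{t'\in K,\,t'\le t}x_{j,t'}$. For $k=1,\dots,n$, let $s_k$ be the smallest $t\in K$ with $X(t)\ge k$.
3. Find a minimum-cost perfect matching between the jobs and the completion times $s_1,\dots,s_n$. Here $J_j$ may be matched to $s_k$ if $s_k\ge r_j+p$, at cost $f_j(s_k)$.

**Theorem 1** *For every instance of $1|r_j,p_j=p|\sum w_jT_j$ without a complicating pair, the Rounding Algorithm finds an optimal schedule in polynomial time, and the cost of this schedule is $z_{LP}$.*

*Proof* Let $q$ be a common denominator of the values $x_{j,t}$. For each $j$ and $t$, create $qx_{j,t}$ slots with time $t$ and owner $J_j$, and sort all slots by time. By (1), this is a $q$-fold assignment on slots with times $t_1\le\dots\le t_{nq}$, and its cost is $qz_{LP}$. Whenever $k+q\le nq$, we have
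$$t_{k+q}\ge t_k+p.\tag{3}$$
Indeed, otherwise the $q+1$ slots $k,\dots,k+q$ would lie in $(t-p,t]$ for $t=t_{k+q}$, contradicting (2).

By Lemmas 1 and 2, there is a balanced assignment on these slots with cost at most $qz_{LP}$. Each of its $q$ residue classes gives every job one completion time and respects the release dates. By (3), each class is therefore a feasible schedule. These $q$ schedules cost at most $qz_{LP}$ in total, and none costs less than $z_{LP}$. Hence each costs exactly $z_{LP}$.

One of them uses the times $t_q,t_{2q},\dots,t_{nq}$. Exactly $qX(t)$ slots have time at most $t$, so $t_{kq}=s_k$. Consequently, Step 3 has a matching of cost $z_{LP}$. By (3), every perfect matching in Step 3 is a feasible schedule, so the one that is found is optimal and costs $z_{LP}$.

The algorithm never uses $q$, which may be large. It solves one linear program and one matching problem, both of polynomial size. □

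The LP-relaxation of van den Akker et al. (2010) omits some of our variables but still contains all left-aligned schedules. Under the assumption of Theorem 1 its value is therefore also $z_{LP}$, and any of its rational optimal solutions may be used in Step 1.

## 5 Related objective functions

The proof of Theorem 1 uses only that the functions $f_j$ are non-decreasing and that the jobs, suitably numbered, have the exchange property. We now verify this for the two other objectives considered by van den Akker et al. (2010). For the weighted number of late jobs $\sum w_jU_j$, we have $f_j(t)=w_j$ if $t>d_j$ and $f_j(t)=0$ otherwise. For the total weighted late work $\sum w_jV_j$, we have $f_j(t)=w_j\min\{p,\max\{0,t-d_j\}\}$.

**Theorem 2** *Suppose that no two jobs satisfy $r_i>r_j$ and $d_i<d_j$. Then the Rounding Algorithm solves $1|r_j,p_j=p|\sum w_jU_j$ and $1|r_j,p_j=p|\sum w_jV_j$ in polynomial time, and the optimal cost is $z_{LP}$.*

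*Proof* Number the jobs by non-decreasing due date, breaking ties by non-decreasing release date. For $i<j$ we then have $d_i\le d_j$ and $r_i\le r_j$. With $g=f_j-f_i$, condition (L) reads $g(b)\le g(a)$ and condition (R) reads $g(b)\le g(c)$.

If $b\le d_j$, then $f_j(a)=f_j(b)=0$ and (L) holds. If $f_i$ is constant on $[b,\infty)$, then (R) holds. For $\sum w_jU_j$, one of these two cases always applies.

For $\sum w_jV_j$, only the case $d_j<b<d_i+p$ remains. The function $g$ is then non-increasing up to $d_j$, linear on $[d_j,d_i+p]$, and non-decreasing from $d_i+p$ on. If the linear piece has non-positive slope, then (L) holds, and otherwise (R) holds. □

## 6 Parallel identical machines

Suppose now that there are $m$ identical machines, where $m$ is part of the input. We replace the right-hand side of (2) by $m$. In Step 3, the job matched to $s_k$ is processed on machine $1+(k \bmod m)$.

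**Theorem 3** *With these changes, Theorems 1 and 2 hold for $m$ identical parallel machines, under their respective assumptions on the jobs.*

*Proof* Left-aligning each machine shows that some optimal schedule has its completion times in $K$. A machine completes at most one job in any interval $(t-p,t]$, so $z_{LP}$ is still a lower bound. The exchange property and Lemma 2 do not involve the machines.

The argument for (3) now gives $t_{k+mq}\ge t_k+p$ whenever $k+mq\le nq$. Within a residue class, slots that are $m$ places apart thus differ in time by at least $p$. Distributing the slots of a class cyclically over the machines therefore gives a feasible schedule. The rest of the proof of Theorem 1 is unchanged. □

## 7 Conclusion and further research

We have derived the theorem of van den Akker et al. (2010) for instances without complicating pairs from a two-case exchange and an induction on the jobs. Their polynomial results for related objectives and for parallel machines follow in the same way. They also asked for a fast, exact method to convert fractional solutions, on one machine and on several. For optimal LP solutions of the instances covered by Theorems 1–3, Steps 2 and 3 of the Rounding Algorithm are such a method.

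The assumptions on the jobs cannot simply be dropped. Van den Akker et al. (2010) give a four-job instance with complicating pairs for which the LP-relaxation is not tight, and Heeger and Molter (2025) show that $P|r_j,p_j=p|\sum U_j$ is $\mathcal{NP}$-hard. Our argument does not settle the complexity of $1|r_j,p_j=p|\sum w_jT_j$ when complicating pairs are allowed.
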